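# OPTIMAL ORACLE COMPLEXITY OF PARTIALLY REGULARIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone equilibrium problems on a bounded closed convex subset of $X\times R^d$, where $X$ is a Hilbert space. Strong monotonicity (with modulus $\mu$) and smoothness (with constant $L$) are required only in the $X$-variable, as happens after partial regularization. Nested methods for such problems multiply the costs of the two blocks. We show that, when the partition is known, these costs add: $O((d+L/\mu)\ln(1/\varepsilon))$ first-order oracle calls give relative accuracy $\varepsilon$, and $O((d+\sqrt{L/\mu})\ln(1/\varepsilon))$ calls suffice for convex minimization. Refined versions of these bounds also cover $\mu=0$. They are optimal up to absolute constants among deterministic methods if $X$ is infinite-dimensional, $L\ge4\mu$ and $\varepsilon$ is small. The method is based on inscribed ellipsoids with a quadratic penalty in the $X$-variable.

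*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C25, 90C60.

*Key words and phrases.* Equilibrium problems, partial regularization, oracle complexity, inscribed ellipsoids.

## 1. Introduction

Let $X$ be a real Hilbert space, $Y=R^d$, and let $U$ be a convex subset of $E=X\times Y$. Given a monotone bifunction $f:U\times U\to R$ with $f(u,u)=0$, the equilibrium problem (EP) asks for a point $u^*\in U$ satisfying
$$f(u^*,v)\ge0\quad\forall v\in U. \tag{1}$$
Convex minimization, saddle point problems and monotone variational inequalities are all of this form; see [1]. Konnov [2] showed that, if the $Y$-projection of $U$ is bounded, it is enough to regularize (1) in $X$ alone. For instance, one may add $\mu\langle x,x'-x\rangle$ to $f(u,v)$, where $u=(x,y)$ and $v=(x',y')$. His motivation was to obtain simpler auxiliary problems, and this raises the question of what they cost. They are not strongly monotone, so the usual linear rates of gradient-type methods do not apply.

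For each block separately, the answer is classical. Without $Y$, a constant factor in accuracy costs $O(\kappa)$ oracle calls, where $\kappa=L/\mu$ and $L$ is the Lipschitz constant. For minimization it costs $O(\sqrt\kappa)$ calls; see [3, 4, 5]. Without $X$, cutting plane methods spend $O(d)$ calls per constant factor and need no smoothness [3, 6].

For two blocks, the methods known to us run one of these schemes inside the other. They were developed for minimization and saddle point problems in [7, 8], and for programs with few functional constraints in [9, 10]. The best of the resulting bounds have order $d\sqrt\kappa$, up to logarithmic factors. The same nesting gives $d\kappa$ for general monotone problems. Blockwise bounds for smooth saddle point problems, such as those in [11], rely instead on smooth coupling between the blocks.

We prove that the product can be replaced by a sum. Let $U$ be closed and bounded, let $R$ bound its diameter in $X$, and let $V\ge LR^2$ bound the variation of the problem. Then accuracy $\varepsilon$ is attained within a constant multiple of
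$$N_1=d\ln\frac{2V}{\varepsilon}+\frac L\mu\ln\Big(1+\frac{\mu R^2}{\varepsilon}\Big) \tag{2}$$
oracle calls for EPs, and of
$$N_2=d\ln\frac{2V}{\varepsilon}+\sqrt{\frac L\mu}\,\ln\Big(1+\sqrt{\frac{\mu R^2}{\varepsilon}}\Big) \tag{3}$$
calls for minimization. For $\mu=0$ the last terms stand for their limits, $LR^2/\varepsilon$ and $\sqrt{LR^2/\varepsilon}$. No smoothness in $y$ is assumed. Both bounds are optimal for deterministic methods when $X$ is infinite-dimensional, $L\ge4\mu$ and $\varepsilon/V$ is below an absolute constant. In particular, up to $\kappa$ variables of an EP may be left unregularized and nonsmooth without affecting the bound $O(\kappa\ln(2V/\varepsilon))$.

For strongly convex–concave saddle point problems we deduce the order $d+\sqrt{d\kappa}$, up to logarithmic factors. We also show that order $d\sqrt\kappa$ is unavoidable for deterministic minimization methods that are not given the partition.

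Two points qualify the comparison with earlier work. We count calls to an oracle that returns both partial gradients, and we do not count auxiliary computations. Also, for minimization with $\mu>0$ we assume that the objective minus $\frac\mu2\|x\|^2$ is jointly convex. Partial regularization provides this property, but it is stronger than strong convexity for each fixed $y$, which suffices in [7].

Our method extends the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [12]. We penalize the position and size of the ellipsoid in $X$, which removes $\dim X$ from the estimates. The resulting functional resembles the Gaussian relative entropy used in confidence-weighted learning [13]. The cuts come from an extragradient-type step, as in [14, 15]. The stages and the acceleration follow level methods [16, 17], and the output is an accuracy certificate in the sense of [6].

## 2. Definitions and Preliminary Results

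We denote by $X_U$ and $Y_U$ the projections of $U$ onto $X$ and $Y$, and by $g_x$ the $X$-component of $g\in E$. Throughout, $u=(x,y)$ and $v=(x',y')$, and $C$ denotes absolute constants. We shall use the following assumptions.

**(A1)** *$U$ is a nonempty, closed, convex and bounded subset of $E=X\times R^d$, $d\ge1$, and the diameter of $X_U$ is at most $R>0$.*

**(A2)** *For all $u,v\in U$, the function $f(u,\cdot)$ is convex, $f(u,u)=0$, and*
$$f(u,v)+f(v,u)\le-\mu\|x-x'\|^2 .$$
*At $u\in U$ the oracle returns $G(u)\in E$ such that $f(u,v)\ge\langle G(u),v-u\rangle$ for all $v\in U$.*

For minimization problems we replace (A2) with the next condition.

**(A2′)** *$f(u,v)=F(v)-F(u)$. At $u\in U$ the oracle returns $F(u)$ and $G(u)\in E$ such that*
$$F(v)\ge F(u)+\langle G(u),v-u\rangle+\tfrac\mu2\|x'-x\|^2\quad\forall v\in U.$$

In both cases we impose the same bounds on $G$.

**(A3)** *We have $L>0$, $0\le\mu\le L$ and $V\ge LR^2$. For all arguments in $U$,*
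$$\|G_x(x,y)-G_x(x',y)\|\le L\|x-x'\|,\qquad|\langle G(u),v-u\rangle|\le V.$$

Note that $G$ may be discontinuous in $y$. A method is given $U$, the partition and the constants, and it learns about $f$ only through the oracle. A point $\hat u\in U$ is an *$\varepsilon$-solution* if
$$f(u,\hat u)\le\varepsilon\quad\forall u\in U.$$
This is the approximate form of the dual (Minty) EP. It bounds the objective error in minimization and the duality gap in saddle point problems.

Passing to the affine hull of $Y_U$ can only decrease $d$, so we assume that $Y_U$ has interior points. No assumption involves the norm of $Y$. In Sections 2 and 3 we choose this norm so that an ellipsoid of maximal volume in $Y_U$ is a ball of radius one.

We first describe a step in $x$ with $y$ fixed.

**Lemma 2.1.** *Suppose that* **(A1)** *and* **(A3)** *hold, and let $\bar z=(\bar x,y)\in X\times\operatorname{int}Y_U$. Two oracle calls produce $w\in U$ and $g\in E$ such that*
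$$\langle g-G(w),u-w\rangle\le0\quad\forall u\in U,\qquad\langle g,\bar z-w\rangle\ge\frac{\|g_x\|^2}{4L}. \tag{4}$$

*Proof.* Let $\pi$ be the projection onto the slice $\{x\mid(x,y)\in U\}$. Put
$$x^1=\pi(\bar x),\qquad x^2=\pi\big(\bar x-G_x(x^1,y)/(2L)\big),\qquad w=(x^2,y).$$
The vector $n_x=2L(\bar x-x^2)-G_x(x^1,y)$ is normal to the slice at $x^2$. Hence the finite concave function
$$y'\mapsto\sup\{\langle n_x,x'-x^2\rangle\mid(x',y')\in U\},\qquad y'\in Y_U,$$
vanishes at the interior point $y$. Let $-n_y$ be a supergradient of it at $y$. Then $g=G(w)+(n_x,n_y)$ satisfies the first inequality in (4). Next,
$$\|g_x-2L(\bar x-x^2)\|\le L\|x^2-x^1\|\le L\|x^2-\bar x\|.$$
Squaring gives $4L\langle g_x,\bar x-x^2\rangle\ge\|g_x\|^2$, which is the second inequality. □

Let $B$ be the closed unit ball of $E$, let $P$ be the orthogonal projection onto $X$, and put $B_X=PB$. For a positive invertible self-adjoint operator $S$ on $E$, set $\mathcal E(z,S)=z+S^{1/2}B$. The support function of this ellipsoid is $g\mapsto\langle g,z\rangle+\langle Sg,g\rangle^{1/2}$.

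Fix $c\in X$ and $\sigma>0$, and put $S_\sigma=\sigma^2P+(I-P)$. We call $\mathcal E(z,S)$ *$\sigma$-admissible* if $S-S_\sigma$ has finite rank. For such an ellipsoid we define
$$J_{c,\sigma}(z,S)=\frac{\|z_x-c\|^2+\operatorname{tr}(PSP-\sigma^2P)}{\sigma^2}-\ln\det(S_\sigma^{-1}S). \tag{5}$$
All traces and determinants here reduce to finite-dimensional ones. For a closed convex set $K\subseteq X\times Y_U$, let $J_{c,\sigma}(K)$ be the infimum of (5) over the $\sigma$-admissible ellipsoids contained in $K$.

In terms of the blocks of $S$, we have
$$J_{c,\sigma}(z,S)=\frac{\|z_x-c\|^2}{\sigma^2}+\Phi\Big(\frac{S_{xx}}{\sigma^2}\Big)-\ln\det\big(S_{yy}-S_{yx}S_{xx}^{-1}S_{xy}\big), \tag{6}$$
where $\Phi(A)=\operatorname{tr}(A-I)-\ln\det A$ is convex, nonnegative and zero at $I$. If the ellipsoid lies in $X\times Y_U$, then $\det S_{yy}\le1$ by our choice of the norm. It follows that
$$J_{c,\sigma}(K)\ge0. \tag{7}$$

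The next lemma shows that cutting off the center increases $J$ by an absolute constant.

**Lemma 2.2.** *Write $J=J_{c,\sigma}$. Let $\mathcal E(z,S)\subseteq K$ be $\sigma$-admissible with $J(z,S)\le J(K)+1/50$. If $K'\subseteq K$ and $z\notin K'$, then $J(K')\ge J(K)+1/10$.*

*Proof.* Take any $\sigma$-admissible ellipsoid $\mathcal E(z',S')\subseteq K'$, and put
$$A=S^{1/2},\qquad T=(A^{-1}S'A^{-1})^{1/2},\qquad a=A^{-1}(z'-z).$$
The operator $T-I$ has finite rank. The map $u\mapsto A^{-1}(u-z)$ takes the two ellipsoids to $B$ and $a+TB$. Since $z\notin K'$, we have $\|T^{-1}a\|\ge1$. Thus $\langle T^{-1}a,a\rangle\ge\lambda$, where $\lambda>0$ is the least point of the spectrum of $T$.

We exhibit two ellipsoids in the convex hull of $B$ and $a+TB$. The first is $a/2+\frac12(I+T)B$. To find the second, fix $g\in E$ and set $p=\|g\|$, $q=\|Tg\|$, $s=\langle a,g\rangle$. The support function of the hull at $g$ equals
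$$\max\{p,s+q\}=\frac s2+\frac{p+q+|s+q-p|}{2}.$$
Moreover,
$$\Big(\frac{p+q+|s+q-p|}{2}\Big)^2\ge pq+\frac{(q-p)^2+(s+q-p)^2}{4}\ge\langle Tg,g\rangle+\frac{s^2}{8}.$$
So the hull contains $\mathcal E(a/2,\,T+\frac18a\otimes a)$. Returning to the original variables, we see that $K$ contains the $\sigma$-admissible ellipsoids with center $m=(z+z')/2$ and operators
$$S_1=\tfrac14A(I+T)^2A,\qquad S_2=ATA+\tfrac18(z'-z)\otimes(z'-z).$$

Both $\frac14(I+T)^2$ and $T$ are dominated by $\frac12(I+T^2)$. Also,
$$\|m_x-c\|^2=\tfrac12\|z_x-c\|^2+\tfrac12\|z'_x-c\|^2-\tfrac14\|z_x'-z_x\|^2 .$$
The rank-one part of $S_2$ adds only $\frac18\|z'_x-z_x\|^2$ to the trace in (5). Hence, for $i=1,2$, the first term of (5) at $(m,S_i)$ does not exceed the mean of its values at $(z,S)$ and $(z',S')$.

Let $\bar J$ be the mean of $J(z,S)$ and $J(z',S')$. Computing the determinants gives
$$J(m,S_1)\le\bar J-\ln\det\big(\tfrac14(I+T)^2T^{-1}\big),\qquad J(m,S_2)\le\bar J-\ln\big(1+\tfrac18\langle T^{-1}a,a\rangle\big).$$
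Each eigenvalue $t$ of $T$ contributes a factor $(1+t)^2/(4t)\ge1$ to the first determinant. If $\lambda\le1/2$, this determinant is therefore at least $9/8$. If $\lambda>1/2$, the argument of the second logarithm is at least $17/16$. In both cases $J(K)\le\bar J-\ln(17/16)$, whence
$$J(z',S')\ge J(K)-\tfrac1{50}+2\ln\tfrac{17}{16}\ge J(K)+\tfrac1{10}.$$
Taking the infimum over $(z',S')$ proves the lemma. □

We also need to change $c$ and $\sigma$ without losing the progress already made.

**Lemma 2.3.** *Let $K,K'\subseteq X\times Y_U$ be closed and convex. Suppose that $0<\sigma'\le\sigma$, $\|c'-c\|\le r$, and*
$$\tfrac12\,(K'+u^\circ+2\sigma B_X)\subseteq K$$
*for some $u^\circ=(x^\circ,y^\circ)$ with $\|x^\circ-c\|\le r$. Then*
$$J_{c,\sigma}(K)\le J_{c',\sigma'}(K')+d\ln4+2r^2/\sigma^2 .$$

*Proof.* Let $\mathcal E(z,S)\subseteq K'$ be $\sigma'$-admissible, and put
$$\tilde z=\tfrac12(z+u^\circ),\qquad\tilde S=\tfrac14\big(S+(4\sigma^2-\sigma'^2)P\big).$$
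Then $\mathcal E(\tilde z,\tilde S)$ is $\sigma$-admissible. It lies in $K$, because
$$2\langle\tilde Sg,g\rangle^{1/2}\le\langle Sg,g\rangle^{1/2}+2\sigma\|g_x\|\quad\forall g\in E.$$

We compare the three terms of (6). First, $\|\tilde z_x-c\|^2\le\frac12\|z_x-c'\|^2+2r^2$. Second, $\tilde S_{xx}/\sigma^2$ is a convex combination of $S_{xx}/\sigma'^2$ and $I$, so the term with $\Phi$ does not increase. Third, the Schur complement of $\tilde S$ dominates one quarter of that of $S$, so the last term increases by at most $d\ln4$. Adding these estimates and taking the infimum gives the result. □

## 3. Complexity Results

We describe one method for both (A2) and (A2′). It stores pairs $(w^t,g^t)$, with $w^t=(x^t,y^t)\in U$, which satisfy the first inequality in (4). Under (A2′), let $b$ denote a stored point with the least value of $F$. Define
$$\ell_t(u)=\begin{cases}\langle g^t,w^t-u\rangle&\text{under (A2)},\\ \langle g^t,w^t-u\rangle+F(b)-F(w^t)&\text{under (A2}'),\end{cases}$$
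$$\psi_t(u)=\ell_t(u)-\tfrac\mu2\|x-x^t\|^2,\qquad\psi=\min_t\psi_t,\qquad\Delta=\max_U\psi .$$
The maximum exists because $U$ is weakly compact and $\psi$ is concave and continuous. When a pair is added, the existing functions $\ell_t$, the function $\psi$ and the number $\Delta$ do not increase. For $u\in U$, the assumptions give
$$\psi_t(u)\ge\begin{cases}f(u,w^t)+\frac\mu2\|x-x^t\|^2&\text{under (A2)},\\ F(b)-F(u)&\text{under (A2}').\end{cases} \tag{8}$$
In particular, $\ell_t\ge\psi_t\ge-V$ on $U$.

For $j=0,1,\dots$, set
$$\delta_j=2^{-j}V,\qquad r_j^2=\min\{R^2,2\delta_j/\mu\},\qquad k_j=\max\{1,Lr_j^2/\delta_j\},$$
where $r_j=R$ if $\mu=0$. Let $\tau_j=1$ under (A2) and $\tau_j=k_j^{-1/2}$ under (A2′), and put
$$\sigma_j^2=\frac{\delta_j}{36L\tau_j}.$$
The sequence $\{\sigma_j\}$ is nonincreasing. This is clear under (A2), and under (A2′) we have $36L\sigma_j^2=\max\{\delta_j,\,r_j\sqrt{L\delta_j}\}$.

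**Method.** Choose $w^0\in U$ and store $(w^0,G(w^0))$, so that $\Delta\le V$.

*Step 1.* Find $\Delta$ and a maximizer $u^\circ=(x^\circ,y^\circ)$ of $\psi$ on $U$. If $\Delta\le\varepsilon$, stop. Otherwise determine $j$ from $\delta_j/2<\Delta\le\delta_j$. If this value of $j$ occurs for the first time, set $c_j=x^\circ$.

*Step 2.* Write $J_j=J_{c_j,\sigma_j}$ and put
$$K=\{u\in X\times Y_U\mid\ell_t(u)+2\sigma_j\|g^t_x\|\ge\delta_j/4\ \text{ for all stored }t\}.$$
Find a $\sigma_j$-admissible ellipsoid $\mathcal E(z,S)\subseteq K$ with $J_j(z,S)\le J_j(K)+1/50$.

*Step 3.* Put $\bar z=z$ under (A2), and $\bar z=(1-\tau_j)b+\tau_jz$ under (A2′). Apply Lemma 2.1 at $\bar z$, store the pair $(w,g)$, and go to Step 1.

The iterations with a given value of $j$ form *stage $j$*. Within a stage the sets $K$ decrease. Under (A2′), an iteration is called a *descent iteration* if $F(w)<F(b)-\tau_j\delta_j/8$, where $b$ is the point used in Step 3. All other iterations, including all those under (A2), are called *cutting iterations*.

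Step 2 is a finite-dimensional convex problem. Indeed, let $X_0$ be the span of the stored vectors $g_x^t$. Project $z_x-c_j$ onto $X_0$, compress $S$ to $X_0\times Y$, and set it equal to $\sigma_j^2I$ on the orthogonal complement. This preserves the constraints and, by Fischer's determinant inequality, does not increase (5). The remaining problem is convex in $(z,S^{1/2})$. If $Y_U$ is a polytope, it has finitely many second-order cone constraints.

**Lemma 3.1.** *Suppose that* **(A1)**, **(A3)** *and one of* **(A2)**, **(A2′)** *hold. Then:*

(i) *from the start of stage $j$ on, every $u\in U$ with $\psi(u)\ge0$ satisfies $\|x-c_j\|\le r_j$;*

(ii) *at each iteration of stage $j$ we have $J_j(K)\le r_j^2/\sigma_j^2+2d\ln(6V/\varepsilon)$, and Steps 2 and 3 are well defined;*

(iii) *the constraint generated by a cutting iteration of stage $j$ is violated at $z$.*

*Proof.* We omit the index $j$.

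(i) The function $\psi+\frac\mu2\|x\|^2$ is concave. At the start of the stage, $c$ is the $X$-component of a maximizer of $\psi$, so $\psi(u)\le\delta-\frac\mu2\|x-c\|^2$ on $U$. This inequality persists as $\psi$ decreases. Since also $\|x-c\|\le R$, assertion (i) follows.

(ii) Put $\alpha=\delta/(6V)$. From $\delta\le V$ and $LR^2\le V$ we get $\alpha R\le\sigma$. For every $v\in U$ and every $t$,
$$\ell_t\big((1-\alpha)u^\circ+\alpha v\big)\ge(1-\alpha)\delta/2-\alpha V\ge\delta/4 .$$
The $X$-component of this point is within $\sigma$ of $x^\circ$. Consequently, $K$ contains every $(x,y)$ with $\|x-x^\circ\|\le\sigma$ and $y\in(1-\alpha)y^\circ+\alpha Y_U$.

This set contains an ellipsoid with operator $\sigma^2P+\alpha^2(I-P)$ whose center has $X$-component $x^\circ$. By (i), the value of (5) on that ellipsoid is at most $r^2/\sigma^2+2d\ln(1/\alpha)$. As $\delta>\varepsilon$, the bound follows. Finally, $z$ is an interior point of $K$ and $\tau>0$, so $\bar z\in X\times\operatorname{int}Y_U$.

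(iii) Let $\ell$ be the new affine function. In both cases $\ell(z)\le\langle g,w-z\rangle$. Under (A2′), the inequalities (4) give
$$\tau\langle g,z-w\rangle=\langle g,\bar z-w\rangle+(1-\tau)\langle g,w-b\rangle\ge\frac{\|g_x\|^2}{4L}+(1-\tau)\big(F(w)-F(b)\big).$$
At a cutting iteration it follows that
$$\ell(z)\le\frac\delta8-\frac{\|g_x\|^2}{4L\tau}.$$
Under (A2) the same bound is immediate from (4). Therefore
$$\ell(z)+2\sigma\|g_x\|\le\frac\delta8+4L\tau\sigma^2=\frac\delta8+\frac\delta9<\frac\delta4 ,$$
which proves (iii). □

We can now prove the main result.

**Theorem 3.1.** *Suppose that* **(A1)** *and* **(A3)** *hold, and let $0<\varepsilon\le V$.*

(a) *Under* **(A2)***, the method yields an $\varepsilon$-solution after at most $CN_1$ oracle calls, where $N_1$ is given by (2).*

(b) *Under* **(A2′)***, it yields an $\varepsilon$-solution after at most $CN_2$ oracle calls, where $N_2$ is given by (3).*

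*In both cases the point $\hat u=(\hat x,\hat y)$ obtained satisfies $\mu\|\hat x-x^*\|^2\le2\varepsilon$ for every solution $(x^*,y^*)$ of EP (1).*

*Proof.* Consider a nonempty stage $j$. Let $K_j^-$ and $K_j^+$ be the sets $K$ used at its first and last iterations. Let $n_j$ be the number of its cutting iterations, not counting its last iteration. Lemmas 2.2 and 3.1(iii) give
$$J_j(K_j^+)\ge J_j(K_j^-)+n_j/10. \tag{9}$$
A descent iteration reduces $\Delta$ by more than $\tau_j\delta_j/8$, so at most $4/\tau_j$ of them precede the last iteration. These two estimates apply to any initial part of a stage. Together with Lemma 3.1(ii), they show that every stage is finite.

Let $i>j$ be the next nonempty stage, if there is one. Let $u^\circ$ and $\ell_t$ be the maximizer and the affine functions at the start of the last iteration of stage $j$. The affine functions do not increase with time and $\sigma_i\le\sigma_j$, so
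$$\ell_t\ge-2\sigma_j\|g_x^t\|\ \text{ on }K_i^-,\qquad\ell_t\ge\delta_j/2-2\sigma_j\|g^t_x\|\ \text{ on }u^\circ+2\sigma_jB_X .$$
Hence $\frac12(K_i^-+u^\circ+2\sigma_jB_X)\subseteq K_j^+$. By Lemma 3.1(i), both $x^\circ$ and $c_i$ are within $r_j$ of $c_j$. Lemma 2.3 now yields
$$J_j(K_j^+)\le J_i(K_i^-)+d\ln4+2r_j^2/\sigma_j^2. \tag{10}$$

We add (9) and (10) over the nonempty stages, using (7) for the first stage and Lemma 3.1(ii) for the last. Since $r_j^2/\sigma_j^2\le36\tau_jk_j$, we obtain
$$\frac1{10}\sum_jn_j\le2d\ln\frac{6V}\varepsilon+\sum_j\big(d\ln4+72\tau_jk_j\big).$$
Only indices with $\delta_j>\varepsilon$ occur, and there are at most $\log_2(2V/\varepsilon)$ of them. Stage $j$ has at most $n_j+4/\tau_j+1$ iterations, each with two oracle calls. The total number of calls is therefore at most
$$C\Big(d\ln\frac{2V}\varepsilon+\sum_{j:\,\delta_j>\varepsilon}\big(\tau_jk_j+\tau_j^{-1}\big)\Big).$$

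The summand is at most $2k_j$ in case (a), and it equals $2\sqrt{k_j}$ in case (b). We have $k_j\le1+\min\{2L/\mu,\,LR^2/\delta_j\}$. For $\mu>0$, the bounds $CN_1$ and $CN_2$ follow from the elementary inequality
$$\sum_{i\ge0}\min\{1,2^{-i}a\}^\theta\le C\ln(1+a^\theta),\qquad\theta\in\{1,\tfrac12\},$$
with $a=\mu R^2/\varepsilon$. For $\mu=0$ they follow by summing a geometric series.

It remains to construct $\hat u$ once $\Delta\le\varepsilon$. In case (b), take $\hat u=b$. It is an $\varepsilon$-solution by (8), and the distance bound follows from the convexity of $F-\frac\mu2\|x\|^2$.

In case (a), the minimax theorem gives weights $\lambda_t\ge0$ with sum one such that $\sum_t\lambda_t\psi_t\le\varepsilon$ on $U$. They are found without oracle calls. Put $\hat u=\sum_t\lambda_tw^t$. By (8) and convexity,
$$f(u,\hat u)+\tfrac\mu2\|x-\hat x\|^2\le\varepsilon\quad\forall u\in U.$$
Thus $\hat u$ is an $\varepsilon$-solution, and the choice $u=u^*$ gives the distance bound. □

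The partition need not come with the problem. It can be chosen from the spectrum of any known quadratic regularizer.

**Corollary 3.1.** *Let $U\subset R^n$, $n\ge2$, be convex and compact. Let $Q$ be a known symmetric matrix with eigenvalues $0\le\mu_1\le\dots\le\mu_n\le L$, where $\mu_n>0$. Suppose that* **(A2)** *or* **(A2′)** *holds with $\mu\|x-x'\|^2$ replaced by $\langle Q(u-v),u-v\rangle$. Suppose also that $G$ is $L$-Lipschitz, and that $V$ bounds both $|\langle G(u),v-u\rangle|$ and $L\|v-u\|^2$ on $U\times U$. Then, for $0<\varepsilon\le V$, an $\varepsilon$-solution can be found with at most*
$$C\min_{1\le d<n}\Big\{d+\Big(\frac L{\mu_{d+1}}\Big)^\theta\Big\}\ln\frac{2V}\varepsilon$$
*oracle calls, where $\theta=1$ in the first case and $\theta=1/2$ in the second.*

*Proof.* Apply Theorem 3.1 with $Y$ spanned by the first $d$ eigenvectors, $X=Y^\perp$, $\mu=\mu_{d+1}$ and $R^2=V/L$. □

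For example, let $F$ be the sum of $\frac12\sum_{i<n}(u_{i+1}-u_i)^2$ and an arbitrary convex function with 1-Lipschitz gradient. Then $L=5$ and $\mu_{d+1}=4\sin^2(\pi d/(2n))\ge4d^2/n^2$, so $O(\sqrt n\,\ln(2V/\varepsilon))$ calls suffice. The classical cutting plane bound is $O(n\ln(2V/\varepsilon))$, and $F$ need not be strongly convex.

For saddle point problems, we use partial regularization inside Güler's accelerated proximal method [18] and balance the two costs as in [19].

**Corollary 3.2.** *Let $U=X_U\times Y_U$ and $f(u,v)=\varphi(x',y)-\varphi(x,y')$, and suppose that* **(A1)**, **(A2)** *and* **(A3)** *hold with $\mu=0$. Suppose that each $\varphi(\cdot,y)$ is $\nu$-strongly convex, $0<\nu\le L$. Put $\kappa=L/\nu$ and $p(x)=\sup_{y\in Y_U}\varphi(x,y)$. Then, for $0<\varepsilon\le V$, a point $\hat x\in X_U$ with $p(\hat x)-\min_{X_U}p\le\varepsilon$ can be found with at most*
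$$C\big(d+\sqrt{d\kappa}\big)\ln^2(2\kappa V/\varepsilon)$$
*oracle calls.*

*Proof.* Set $\lambda=L/d$, and take $\bar x\in X_U$ and $0<\eta\le V$. The bifunction $f(u,v)+\lambda\langle x-\bar x,x'-x\rangle$ satisfies (A2) and (A3) with $\lambda$, $2L$, $2V$ in place of $\mu$, $L$, $V$. By Theorem 3.1(a), an $\eta$-solution $(x^+,y^+)$ of the corresponding EP costs at most $Cd\ln(4V/\eta)$ calls. It satisfies
$$p(x^+)\le p(x)+\lambda\langle x-\bar x,x-x^+\rangle+\eta\quad\forall x\in X_U.$$
Replace $x$ by $x^+ +s(x-x^+)$ with $s=\sqrt{\eta/V}$, and use the convexity of $p$. With $g=\lambda(\bar x-x^+)$ and $\eta'=2\sqrt{\eta V}$, this gives
$$p(x^+)-p(x)\le\langle g,x^+-x\rangle+\eta'\quad\forall x\in X_U. \tag{11}$$

Let $a_i=i/\lambda$, $A_i=i(i+1)/(2\lambda)$ and $z_0=x_0\in X_U$. For $i\ge1$, obtain $x_i=x^+$ and $g_i=g$ from $\bar x=(A_{i-1}x_{i-1}+a_iz_{i-1})/A_i$, and let $z_i$ be the projection of $z_{i-1}-a_ig_i$ onto $X_U$. Let $x^*$ minimize $p$, and put $D_i=p(x_i)-p(x^*)$. Adding (11) at $x_{i-1}$ and at $x^*$, with weights $A_{i-1}$ and $a_i$, we get
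$$\begin{aligned}A_iD_i-A_{i-1}D_{i-1}&\le a_i\langle g_i,z_{i-1}-x^*\rangle-\frac{A_i}\lambda\|g_i\|^2+A_i\eta'\\&\le\tfrac12\|z_{i-1}-x^*\|^2-\tfrac12\|z_i-x^*\|^2+A_i\eta',\end{aligned}$$
since $a_i^2/2\le A_i/\lambda$. For $k=\lceil2\sqrt{\lambda/\nu}\,\rceil$, summation and strong convexity give
$$D_k\le\lambda\|x_0-x^*\|^2/k^2+k\eta'\le D_0/2+k\eta'.$$

By (A3), the initial error is at most $V$. Choose $\eta$ so that $\eta'=\varepsilon/(4k)$, and perform $\lceil\log_2(2V/\varepsilon)\rceil$ cycles of $k$ steps, each starting from the previous output. The final error is at most $\varepsilon$. Since $dk\le d+2\sqrt{d\kappa}$ and $V/\eta=64k^2V^2/\varepsilon^2$, the stated bound follows. □

## 4. Lower Bounds

Because the bounds of Theorem 3.1 are sums, the classical one-block examples suffice to show that they are sharp. We use the following known fact [3]; see also [20]. There is an absolute constant $\gamma_0>0$ such that, for $0<\eta\le\gamma_0$, minimizing convex functions on $[-1,1]^d$ that are 1-Lipschitz in the maximum norm to accuracy $\eta$ requires at least $\gamma_0d\ln(1/\eta)$ calls to a value and subgradient oracle in the worst case. The remaining examples are standard chain constructions; cf. [3, 4].

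**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $X$ be infinite-dimensional, $d\ge1$, $L,R>0$, $0\le4\mu\le L$, $V\ge LR^2$ and $0<\varepsilon\le\gamma V$. Let $U=\{\|x\|\le R/2\}\times[-1,1]^d$. Every deterministic method that finds an $\varepsilon$-solution of each problem satisfying* **(A2)** *and* **(A3)** *needs at least $\gamma N_1$ oracle calls in the worst case. With* **(A2′)** *in place of* **(A2)***, it needs at least $\gamma N_2$ calls.*

*Proof.* Let $N$ be the worst-case number of calls. For a function $F_0$ from the class just described, consider
$$f(u,v)=\mu\langle x,x'-x\rangle+\tfrac V4\big(F_0(y')-F_0(y)\big)\qquad\text{or}\qquad F(u)=\tfrac\mu2\|x\|^2+\tfrac V4F_0(y).$$
These problems satisfy the respective assumptions, and an $\varepsilon$-solution minimizes $F_0$ to accuracy $4\varepsilon/V$. For small $\gamma$, it follows that $N\ge1$ and that $N$ is at least a constant multiple of $d\ln(2V/\varepsilon)$.

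We turn to the second terms of (2) and (3). Put $\nu=\max\{\mu,64\varepsilon/R^2\}$. If $\nu>L/4$, these terms are at most $256$, and the first bound suffices. Otherwise, let $\{e_i\}$ be an orthonormal sequence in $X$ and write $\xi_i=\langle e_i,x\rangle$. In the first case take $f(u,v)=\langle G(u),v-u\rangle$, where $G_y=0$ and
$$G_x(u)=\frac{L+\nu}2\,x-\frac{L-\nu}2\sum_{i\ge1}\xi_ie_{i+1}-\beta e_1 .$$
In the second case take
$$F(u)=\frac\nu2\|x\|^2+\frac{L-\nu}8\Big((\xi_1-\beta)^2+\sum_{i\ge1}(\xi_i-\xi_{i+1})^2\Big),\qquad G=\nabla F.$$

Put $\rho=L/\nu$ in the first case and $\rho=\sqrt{L/\nu}$ in the second. The zero $x^*$ of $G_x$ is a multiple of $\sum_iq^ie_i$, where $q=(\rho-1)/(\rho+1)$. Choose $\beta$ so that $\|x^*\|=R/2$. Then all the assumptions hold. Moreover, an $\varepsilon$-solution satisfies $\nu\|\hat x-x^*\|^2/4\le\varepsilon$. In the first case this follows by testing at $((\hat x+x^*)/2,\hat y)$, and in the second from strong convexity.

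We choose the vectors $e_i$ while the method runs. After query number $t$, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all queries so far. The answer to that query then depends only on $e_1,\dots,e_{t+1}$. When the method stops, choose the remaining vectors orthogonal also to $\hat x$. Thus $\|\hat x-x^*\|\ge q^{N+1}R/2$. Since $\rho\ge2$, we have $\ln(1/q)\le4/\rho$, and hence
$$N+1\ge\frac\rho8\ln\frac{\nu R^2}{16\varepsilon}.$$

Recall that $\nu R^2/\varepsilon\ge64$. If $\nu=\mu$, the right-hand side is at least a constant multiple of the second term of (2) or (3), respectively. If $\nu>\mu$, it is a constant multiple of $LR^2/\varepsilon$ or $\sqrt{LR^2/\varepsilon}$, and these quantities dominate those terms. Combining the two lower bounds proves the theorem. □

Finally, we show that the method must know which variables are regularized.

**Proposition 4.1.** *Let $E$ be infinite-dimensional, $d\ge1$, $\mu>0$ and $\kappa=L/\mu\ge4$. There are a ball $U\subset E$ and numbers $R,V$ with the following property. Consider the problems that satisfy* **(A1)**, **(A2′)** *and* **(A3)** *for some orthogonal partition $E=X\times Y$, $\dim Y=d$, which is not given to the method. For $\varepsilon=V/(32(d+1)^2\kappa)$, every deterministic method needs at least $\frac12d\sqrt\kappa-2$ calls in the worst case to find an $\varepsilon$-solution.*

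*Proof.* Put $n=\lfloor(d+1)\sqrt\kappa\rfloor-1$, $U=\sqrt n\,B$, $R=2\sqrt n$ and $V=4Ln$. For orthonormal vectors $e_1,\dots,e_n\in E$, write $\xi_i=\langle e_i,u\rangle$ and set
$$F(u)=\frac L8\Big((1-\xi_1)^2+\sum_{i<n}(\xi_i-\xi_{i+1})^2+\xi_n^2\Big)+\frac\mu2\Big\|u-\sum_{i\le n}\xi_ie_i\Big\|^2 .$$
On the span of the $e_i$, the Hessian has the eigenvalues
$$L\sin^2\frac{\pi i}{2(n+1)}\ge\frac{Li^2}{(n+1)^2},\qquad i=1,\dots,n.$$
They are at least $\mu$ for $i>d$. The unconstrained minimum $L/(8(n+1))$ is attained in $U$, at $\xi_i=1-i/(n+1)$. So the assumptions hold with $Y$ spanned by the first $d$ eigenvectors.

Suppose that the method makes at most $N$ calls, where $N+2\le(n+1)/2$. Choose the $e_i$ as in the previous proof. The output then has $\xi_i=0$ for $i>N+1$, so its value is at least $L/(8(N+2))$. Its error is therefore at least $L/(8(n+1))>\varepsilon$. Hence a successful method has $N+2>(n+1)/2\ge\frac12d\sqrt\kappa$. □

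With the partition given, Theorem 3.1 solves the same problems in $O((d+\sqrt\kappa)\ln(d\kappa))$ calls. In partial regularization the partition is always available, since the user chooses it. Theorems 3.1 and 4.1 thus determine the deterministic oracle complexity of the auxiliary problems, under (A1) and (A3), both for general monotone bifunctions and for minimization. For the intermediate class of saddle point problems, we do not know whether the term $\sqrt{d\kappa}$ in Corollary 3.2 can be reduced.
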